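# BEYOND THE CRITICAL RADIUS: SHARP RATES FOR PARTIALLY LINEAR REGRESSION WITH HIGH-DIMENSIONAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

We study a partially linear regression whose linear coefficients $\beta^*$ may outnumber the observations and lie in an $l_q$-ball, $q\in[0,1]$. In the $l_2$-error bound of Zhu (2017), the nonparametric step costs $(1+|\beta^*|_1)t_n^2$ times the square root of the effective sparsity, where $t_n$ is the critical radius of the nuisance classes. We reduce this cost to $(1+|\beta^*|_1)\rho$, where $\rho$ is a nonlinear Kolmogorov width that is always $O(t_n^2)$ and often much smaller. For Gaussian noise and sparse $\beta^*$, we then determine minimax rates for individual nuisance classes, up to universal constants. When the conditional means of the covariates are unrestricted, one equation gives the rate for every symmetric convex class. When all conditional means lie in the class, we obtain a necessary and sufficient condition for consistency for every such class, and the exact rate for every ball in a reproducing kernel Hilbert space.

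*Key words and phrases.* High-dimensional statistics, Kolmogorov widths, minimax rates, nonasymptotic analysis, partially linear models.

## 1. Introduction

Partially linear regression allows a flexible adjustment for a control variable while keeping linear effects for the covariates of interest. The model, which goes back to Engle et al. (1986), is
$$Y_i=X_i\beta^*+g(\gamma_i^*)+\eta_i,\qquad \mathbb E[\eta_i\mid X_i,\gamma_i^*]=0,\qquad i=1,\dots,n. \tag{1}$$
Here $(Y_i,X_i,\gamma_i^*)$ is observed, while $\beta^*\in\mathbb R^p$ and the function $g$ are unknown. The classical strategy [Robinson (1988); Donald and Newey (1994)] estimates $m_0(\gamma_i^*)=\mathbb E[Y_i\mid\gamma_i^*]$ and $m_j(\gamma_i^*)=\mathbb E[X_{ij}\mid\gamma_i^*]$, and then regresses residuals on residuals.

Zhu (2017) analyzes this strategy with a Lasso second step, when $p\ge n$ and $\beta^*$ lies in an $l_q$-ball of radius $R_q$. Suppose each $m_j$ belongs to a class with critical radius at most $t_n$. With noise levels and eigenvalues treated as constants, Theorem 4.1 of that paper bounds the $l_2$-error by a multiple of
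$$R_q^{1/2}\Big(\sqrt{\tfrac{\log p}{n}}+(1+|\beta^*|_1)\,t_n^2\Big)^{1-q/2}. \tag{2}$$
It also requires $t_n^2$ times the effective sparsity to be small.

For smooth classes, Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) attain the rate of the linear model by doubly penalized least squares. Han, Ren and Zhu (2017) treat Hölder classes by pairwise differences. For general first steps, Nekipelov, Semenova and Syrgkanis (2022) put the squared first-step error into the penalty level, so it is again multiplied by the square root of the sparsity. For a scalar coefficient, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) find sharp rates, in which a correctly specified class costs $t_n^2$. Their lower bounds concern the least favorable class with a given critical radius.

We go beyond these results in two respects. First, for the classes allowed in (2), we construct an estimator with error of order
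$$R_q^{1/2}\Big(\sqrt{\tfrac{\log p}{n}}\Big)^{1-q/2}+(1+|\beta^*|_1)\,\rho,\qquad \rho\precsim t_n^2. \tag{3}$$
The nuisance term no longer carries the sparsity factor, and no condition ties $t_n$ to the sparsity. Moreover, $t_n^2$ is replaced by a width $\rho$, which is $O(1/n)$ for Lipschitz classes and zero for linear sieves of dimension up to a fraction of $n$. In terms of $t_n$ alone, the second term of (3) cannot be improved. If a convex class is specified for $g$ in place of the $m_j$, the factor $1+|\beta^*|_1$ disappears too.

Second, for Gaussian noise and $s$-sparse $\beta^*$, we find the minimax rate for a given class. Let $g$ lie in any symmetric convex class $\mathcal F$, viewed as a subset of $\mathbb R^n$, and let $m_1,\dots,m_p$ be arbitrary. The rate is then the solution $\epsilon$, truncated at 1, of
$$\mathbb E\operatorname{dist}(\epsilon Z,\mathcal F)=\sqrt{s\log(ep/s)},\qquad Z\sim\mathcal N(0,I_n). \tag{4}$$
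When $m_0,\dots,m_p\in\mathcal F$, as in Zhu (2017), the same equation for $\sqrt s\,\mathcal F$ decides whether consistent estimation is possible. For kernel classes we also obtain the exact rate in that setting. Its nuisance part is $O(st_n^4)$, whereas that of (2) can be as large as $st_n^2$.

Several ingredients come from earlier work. Projection residuals are optimal weights for a single coefficient [Donoho (1994); Armstrong, Kolesár and Kwon (2020)], and related balancing weights appear in Hirshberg and Wager (2021) and Gu et al. (2026). A tolerance that grows with $|\beta|_1$ is taken from Rosenbaum and Tsybakov (2010). The new step behind (3) is to use such weights in all directions and at all scales at once. This gives a Lasso-type basic inequality for the distance to the nuisance set. Other borrowed arguments are credited where they occur.

Section 2 defines the estimators and Section 3 gives preliminaries. Section 4 contains the general bounds, Section 5 the rates for individual classes, and Section 6 some remaining questions. The theorems are proved in Appendix A, using the standard facts and lemmas in Appendix S.

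**Notation.** A function of $\gamma$ is identified with its vector of values at $\gamma_1^*,\dots,\gamma_n^*$. Put $m=(m_1,\dots,m_p)\in\mathbb R^{n\times p}$, $v=(v_1,\dots,v_p)=X-m$ and $v_0=Y-m_0$. Then $v_0=v\beta^*+\eta$ and $g=m_0-m\beta^*$. The covariance matrix of a row of $v$ is $\Sigma_v$.

We write $\langle a,b\rangle_n=a^Tb/n$, with norm $|\cdot|_n$ and distance $\operatorname{dist}_n$. Euclidean distance is $\operatorname{dist}$. The letter $Z$ denotes a standard normal vector, $w(T)=\mathbb E\sup_{a\in T}a^TZ$, and $\operatorname{rad}(T)=\sup_{a\in T}|a|_2$.

A *symmetric convex set* $K$ is nonempty, closed and convex, with $K=-K$. Let $\Pi_K$ be the projection onto $K$, and put $\psi_K(x)=x-\Pi_Kx$ and $h_K(a)=\sup_{f\in K}\langle a,f\rangle_n$. The map $\psi_K$ is 1-Lipschitz, $\psi_{bK}(bx)=b\psi_K(x)$ for $b>0$, and
$$\langle\psi_K(x),x\rangle_n=|\psi_K(x)|_n^2+h_K(\psi_K(x)). \tag{5}$$

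The constants $c,C$, and those implicit in $\precsim$ and $\asymp$, are positive and universal. Among the numbered universal constants, $c_0,c_1$ are sufficiently large, $c_2$ is sufficiently small, and $c_3$ is sufficiently small given the others. Throughout, $p\ge2$. As usual, least squares fits are assumed to exist, and suprema and selections to be measurable.

## 2. Estimation procedures

We consider two ways of restricting the nuisance functions. Setting I is that of Zhu (2017).

- **Setting I.** $m_j\in\mathcal F_j$ for known classes $\mathcal F_0,\dots,\mathcal F_p$.
- **Setting II.** $g\in\mathcal F$ for a known symmetric convex class $\mathcal F$. No model is given for the $m_j$.

*First-step estimation.* In Setting I, let $\hat m_0$ be the least squares fit of $Y$ over $\mathcal F_0$, and $\hat m_j$ that of the $j$th column of $X$ over $\mathcal F_j$. Kernel ridge regression in its constrained form is a special case. Denote the residuals by $\hat v_0$ and $\hat v=(\hat v_1,\dots,\hat v_p)$. Let $\bar{\mathcal F}_j=\mathcal F_j-\mathcal F_j$ and $\Omega(t;\mathcal F_j)=\{f\in\bar{\mathcal F}_j:|f|_n\le t\}$. With $t_n$ as in Definition 1 below, put
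$$K=\overline{\operatorname{conv}}\bigcup_{j=0}^p\Omega(c_1t_n;\mathcal F_j),\qquad \iota=1. \tag{6}$$
Setting II has no first step. There we put $\hat v_0=Y$, $\hat v=X$, $K=\mathcal F$ and $\iota=0$.

*Second-step estimation.* To each $u\in\mathbb R^p$ attach the weight vector $a_u=\psi_K(\hat vu)$. For $\lambda>0$, define
$$\hat\beta\in\arg\min\Big\{|\beta|_1:\ \langle a_u,\hat v_0-\hat v\beta\rangle_n\le(1+\iota|\beta|_1)h_K(a_u)+\lambda|u|_1\ \text{ for all }u\in\mathbb R^p\Big\}. \tag{7}$$
For $K=\{0\}$ this is the Dantzig selector. In general we do not claim that (7) can be computed in polynomial time.

*A convex alternative.* In Setting I, let $\tilde\beta$ be the $\beta$-part of a solution of the convex program
$$\begin{aligned}\min_{\beta,b,r}\ b\quad\text{subject to}\quad&|\beta|_1\le b,\qquad \hat v_0-\hat v\beta-r\in(1+b)K,\\&|r|_n\le2\sigma,\qquad h_K(r)\le\lambda,\qquad|\hat v^Tr/n|_\infty\le2\lambda,\end{aligned} \tag{8}$$
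where $\sigma$ is the noise parameter in Assumption 4.1. Either estimator is set to zero if its program is infeasible.

## 3. Preliminaries

**DEFINITION 1** (Critical radius). We denote by $t_n$ any number such that, almost surely,
$$\frac1n\max_{0\le j\le p}w\big(\Omega(t_n;\mathcal F_j)\big)\le\frac{t_n^2}{2\sigma},\qquad t_n^2\ge\frac{\sigma^2\log p}{n}. \tag{9}$$

REMARK. The first inequality is the critical inequality of Zhu (2017) with Gaussian multipliers. These dominate all sub-Gaussian multipliers up to a constant, by fact (F1) in Appendix S. An inequality like the second is needed there as well, for the probability bound to be nontrivial. If (9) holds only on an event determined by the $\gamma_i^*$, the probability of its complement is added to the failure probabilities below.

**DEFINITION 2** (Nonlinear width). For $K\subset\mathbb R^n$ and an integer $k\ge1$, let
$$\rho_k(K)=\min_{E_1,\dots,E_N}\ \sup_{f\in K}\ \min_{l\le N}\operatorname{dist}_n(f,E_l).$$
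The first minimum is over families of $N\le e^k$ linear subspaces of dimension at most $k$.

REMARK. This width is due to Temlyakov (1998). The minimum is attained, by compactness and lower semicontinuity. Using a single subspace shows that $\rho_k(K)$ is at most the ordinary Kolmogorov width $d_k(K)$. Using lines shows that $\rho_k(K)\le\varepsilon$ whenever $e^k$ balls of $|\cdot|_n$-radius $\varepsilon$ cover $K$.

Let $\mathcal B_q(R_q)=\{\beta:\sum_j|\beta_j|^q\le R_q\}$, with $0^0=0$. For $\lambda,\kappa>0$, the effective sparsity and the corresponding rate are
$$s_\lambda=R_q(\lambda/\kappa)^{-q},\qquad\delta_\lambda=R_q^{1/2}(\lambda/\kappa)^{1-q/2}=\sqrt{s_\lambda}\,\lambda/\kappa. \tag{10}$$

**DEFINITION 3** (Lower restricted eigenvalue, LRE). The LRE condition holds with constant $\kappa$ if $\Delta^T\Sigma_v\Delta\ge\kappa|\Delta|_2^2$ on
$$\mathbb D=\{\Delta:\ |\beta^*-\Delta|_1\le|\beta^*|_1,\ |\Delta|_2\ge\delta_\lambda\}.$$

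REMARK. The condition holds if $\lambda_{\min}(\Sigma_v)\ge\kappa$. For $q=0$ it is implied by the LRE condition of Zhu (2017). For $q>0$, both conditions exclude a ball whose radius is the rate being proved, so our ball is smaller.

Every $\Delta\in\mathbb D$ satisfies $|\Delta_{S^c}|_1\le|\Delta_S|_1+2|\beta^*_{S^c}|_1$ for each index set $S$. If $\beta^*\in\mathcal B_q(R_q)$ and $S=\{j:|\beta_j^*|>\lambda/\kappa\}$, then $|S|\le s_\lambda$ and $|\beta^*_{S^c}|_1\le\sqrt{s_\lambda}\,\delta_\lambda$. Hence
$$|\Delta|_1\le4\sqrt{s_\lambda}\,|\Delta|_2\qquad\text{for }\Delta\in\mathbb D. \tag{11}$$

## 4. General error bounds for the partially linear model

We call $\xi$ sub-Gaussian with parameter $\sigma$ if $\mathbb Ee^{t\xi}\le e^{t^2\sigma^2/2}$ for all real $t$.

**ASSUMPTION 4.1.** The observations are i.i.d. Given $\gamma_i^*$, the variables $v_{i0}$ and $(vu)_i$, for each unit vector $u$, are sub-Gaussian with parameter $\sigma$. Given $(X_i,\gamma_i^*)$, $\eta_i$ is sub-Gaussian with parameter $\sigma_\eta\le\sigma$.

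**ASSUMPTION 4.2.** In Setting I, each $\bar{\mathcal F}_j$ is star-shaped about zero and (9) holds. In Setting II, $|m_j|_n\le\sigma$ for $j=1,\dots,p$.

**ASSUMPTION 4.3.** We have $\beta^*\in\mathcal B_q(R_q)$ for some $q\in[0,1]$, the LRE condition holds with $\kappa\in(0,\sigma^2]$, and
$$(s_\lambda\vee1)\log p\le c_3(\kappa/\sigma^2)^3\,n. \tag{12}$$

REMARK. The tail conditions are conditional on $\gamma_i^*$ because the complexity in (9) is. Conditioning the tail bound for $\eta_i$ also on $X_i$ is a little stronger than the assumption in Zhu (2017). It makes no difference for bounded errors or errors independent of the covariates, and Theorem 4.2 does not need it. Condition (12) corresponds to the first half of condition (18) in that paper, with a higher power of $\kappa/\sigma^2$. The second half, which involves $t_n$, is dropped.

**THEOREM 4.1.** *Let Assumptions 4.1–4.3 hold with $\lambda\ge c_0\sigma\sigma_\eta\sqrt{\log p/n}$, and put $k=\lfloor c_2n\kappa/\sigma^2\rfloor$. In either setting, with probability at least $1-C/p$, the estimator (7) satisfies*
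$$|\hat\beta-\beta^*|_2\le128\,R_q^{1/2}\Big(\frac\lambda\kappa\Big)^{1-q/2}+\frac{32\,(1+\iota|\beta^*|_1)\,\rho_k(K)}{\sqrt\kappa}. \tag{13}$$
*In Setting I, moreover,*
$$\rho_k(K)\le Ct_n^2/\sqrt\kappa. \tag{14}$$

REMARK (on Theorem 4.1). The estimator uses none of $q$, $R_q$, $\kappa$ and $|\beta^*|_1$. For $q=0$, $R_0=s$ and $\sigma,\kappa\asymp1$, the nuisance term $\sqrt s(1+|\beta^*|_1)t_n^2$ in (2) becomes at most $(1+|\beta^*|_1)t_n^2$. This covers nonconvex classes, such as sparse combinations of basis functions.

The width can be much smaller than (14) indicates. Suppose all the $\mathcal F_j$ equal one convex class $\mathcal F$, so that $\rho_k(K)\le d_k(\mathcal F-\mathcal F)$, and let $\sigma,\kappa\asymp1$.

- For $L$-Lipschitz functions on $[0,1]$, the usual entropy bound gives $t_n^2$ of order $(L/n)^{2/3}$. Piecewise constant approximation gives $\rho_k(K)\le L/k\asymp L/n$.
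- For a linear sieve of dimension $d\le k$, we have $t_n^2\gtrsim d/n$, while $\rho_k(K)=0$.
- For the unit ball of a reproducing kernel Hilbert space, let $\tilde\mu_1\ge\dots\ge\tilde\mu_n$ be the eigenvalues of the kernel matrix divided by $n$. Then $\mathcal F$ is an ellipsoid with Euclidean semi-axes $\sqrt{n\tilde\mu_i}$, and $\rho_k(K)\le2\sqrt{\tilde\mu_{k+1}}$.

The next theorem shows that the product of $|\beta^*|_1$ and the sparsity factor in (2) can be avoided by convex programming.

**THEOREM 4.2.** *In Setting I, let Assumptions 4.1–4.3 hold with $\lambda\ge c_0(\sigma^2\sqrt{\log p/n}+t_n^2)$, and suppose $(1+|\beta^*|_1)t_n^2\le c_3\kappa$. The tail bound for $\eta_i$ need only hold given $\gamma_i^*$. With probability at least $1-C/p$, the estimator (8) satisfies*
$$|\tilde\beta-\beta^*|_2\precsim R_q^{1/2}\Big(\frac\lambda\kappa\Big)^{1-q/2}+\frac{(1+|\beta^*|_1)t_n^2}{\kappa}. \tag{15}$$

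No estimator can remove the remaining factor $|\beta^*|_1$ in Setting I.

**THEOREM 4.3.** *Let $B>0$ with $B^2\in\{1,\dots,p\}$, and let $\log p/n\le t^2\le1/B$. There is a symmetric convex class $\mathcal F$ of functions on $[0,1]$ that satisfies (9) with $t_n=t$ and $\sigma=1$, and has the following property. For every estimator $\check\beta$, there is a law in Setting I, with all $\mathcal F_j=\mathcal F$, under which*
$$\mathbb P\big(|\check\beta-\beta^*|_2\ge Bt^2/400\big)\ge1/4.$$
*This law satisfies Assumption 4.1 with $\sigma=1$. It has $\Sigma_v\succeq I/2$, $|\beta^*|_2\le1$, $|\beta^*|_1\le B$, and $\beta^*\in\mathcal B_q(B^{2-q})$ for all $q\in[0,1]$.*

REMARK. By Hölder's inequality, $|\beta|_1^{2-q}\le R_q$ whenever $\beta\in\mathcal B_q(R_q)$ and $|\beta|_2\le1$. Thus Theorem 4.3 covers every possible order of $1+|\beta^*|_1$ for such vectors when $R_q\ge1$. The first term of (3) is, in the usual sparse regime, the minimax rate of the linear model [Raskutti, Wainwright and Yu (2011)]. Taking $B^2=s$ shows that the nuisance term $\sqrt s\,t_n^2$ given by (15) is also optimal over $\{|\beta|_0\le s,\ |\beta|_2\le1\}$.

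## 5. A leading case: Gaussian noise and a given convex class

Theorem 4.3 concerns a least favorable class. We now fix an arbitrary symmetric convex set $\mathcal F\subset\mathbb R^n$, possibly unbounded, and ask for its own minimax rate.

**ASSUMPTION 5.1.** The $\gamma_i^*$ are fixed and distinct. The rows of $v$ are i.i.d. $\mathcal N(0,\Sigma_v)$ with $I/2\preceq\Sigma_v\preceq2I$. The vector $\eta\sim\mathcal N(0,\sigma_\eta^2I)$ is independent of $v$, and $\sigma_\eta\le1$. Finally, $\beta^*\in\Theta=\{|\beta|_0\le s,\ |\beta|_2\le1\}$, where $1\le s\le p$.

Let $\mathcal R_{\rm I}(\mathcal F)$ be $\inf_{\check\beta}\sup\mathbb E|\check\beta-\beta^*|_2$ over these laws with $m_0,\dots,m_p\in\mathcal F$. Let $\mathcal R_{\rm II}(\mathcal F)$ be the same risk when $g\in\mathcal F$ and $m$ is any matrix, with no bound on its size. Write $\tau^2=s\log(ep/s)\ge1$.

### 5.1. Unrestricted conditional means

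Define
$$\epsilon(\mathcal F)=\max\{\epsilon\in[0,1]:\ \mathbb E\operatorname{dist}(\epsilon Z,\mathcal F)\le\tau\}. \tag{16}$$
This is the largest level of white noise that $\mathcal F$ can fit to within $\tau$.

**THEOREM 5.1.** *For all $n,p,s$ and every symmetric convex $\mathcal F$,*
$$c\,\epsilon(\mathcal F)\le\mathcal R_{\rm II}(\mathcal F)\le C\,\epsilon(\mathcal F).$$
*For the unit ball of a reproducing kernel Hilbert space, this reads*
$$\mathcal R_{\rm II}(\mathcal F)\asymp1\wedge\Big(\sum_{i=1}^n\frac1{n\tilde\mu_i+s\log(ep/s)}\Big)^{-1/2}. \tag{17}$$

REMARK. For $\mathcal F=\{0\}$ we recover the sparse regression rate $1\wedge\tau/\sqrt n$. The theorem therefore identifies exactly which symmetric convex classes have the oracle property in this setting: those with $\epsilon(\mathcal F)\precsim\tau/\sqrt n$.

### 5.2. All conditional means in the class

Put $\epsilon_s=\epsilon(\sqrt s\,\mathcal F)$ and $\mathcal Q=s\operatorname{conv}\{ff^T:f\in\mathcal F\}$. With $(\cdot)_+$ the positive part of a symmetric matrix and $\|\cdot\|_F$ the Frobenius norm, define
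$$\nu_s=\max\Big\{\nu\in[0,1]:\ \inf_{Q\in\mathcal Q}\|(\nu I-Q)_+\|_F\le\tau\Big\}. \tag{18}$$
Let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$. Its type 2 constant $T_2$ is the least number $T_2\ge1$ such that
$$\mathbb E\Big\|\sum_lZ_lf_l\Big\|_{\mathcal F}^2\le T_2^2\sum_l\|f_l\|_{\mathcal F}^2$$
for all finite families in the span of $\mathcal F$. Ellipsoids have $T_2=1$. See Neykov (2025) for the use of this constant in mean estimation.

**THEOREM 5.2.** *Let $s\ge2$ and $p\ge3$. For every symmetric convex $\mathcal F$,*
$$c\max\{\epsilon_s^2,\ \nu_s/T_2^2\}\le\mathcal R_{\rm I}(\mathcal F)\le C\min\{\epsilon_s,\ \nu_s\}. \tag{19}$$
*Consequently:*

(a) *Along any sequence of problems, $\mathcal R_{\rm I}(\mathcal F)\to0$ if and only if $\epsilon_s\to0$.*

(b) *For the unit ball of any reproducing kernel Hilbert space,*
$$\mathcal R_{\rm I}(\mathcal F)\asymp\nu_s\le\sqrt{\frac{2s\log(ep/s)}n}+2s\,\tilde\mu_{\lfloor n/2\rfloor+1}. \tag{20}$$
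*If (9) holds for this ball with $\sigma\ge1$ and $t_n\le c$, then $\tilde\mu_{\lfloor n/2\rfloor+1}\precsim t_n^4$.*

REMARK. Part (b) treats the classes in Theorem 4.2 of Zhu (2017), whose nuisance term over $\Theta$ is $st_n^2$. For these classes the critical radius contributes at most at the fourth order.

## 6. Future work

Two questions are not settled here. The first is which classes admit an efficient algorithm with the full guarantee (13). The second is the exact value of $\mathcal R_{\rm I}(\mathcal F)$ when $T_2$ is large, where (19) leaves a gap. We have also taken $\gamma_i^*$ to be observed. An estimated index, as in sample selection models, would need a separate analysis.

## Appendix A: Proofs of the main results

### A.1. Proof of Theorem 4.1

Put $B=1+\iota|\beta^*|_1$. In Setting I, let $F_j=m_j-\hat m_j$ for $0\le j\le p$, $F=(F_1,\dots,F_p)$ and $\mu=0$. In Setting II, let $F=0$ and $\mu=m$. In both cases $\hat v=\mu+v+F$.

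By Lemma S.1 and (F4), with probability at least $1-C/p$, the columns of $F$ lie in $\iota K$, $\max_{j\ge1}|\hat v_j|_n\le3\sigma$, and
$$e:=\hat v_0-\hat v\beta^*-\eta\in BK.$$
Indeed, $e=F_0-F\beta^*$ in Setting I and $e=g$ in Setting II.

Both $\hat v$ and $K$ are functions of $X$ and the $\gamma_i^*$. Condition on these, and apply (F1) with $x=\log p$ to the set in Lemma S.2, with $H=\hat v$. Outside a further event of probability $2/p$,
$$|\langle a_u,\eta\rangle_n|\le\lambda|u|_1\qquad\text{for all }u\in\mathbb R^p. \tag{21}$$
Hence $\beta^*$ is feasible in (7), and $|\hat\beta|_1\le|\beta^*|_1$.

Let $\Delta=\beta^*-\hat\beta$, $u=\Delta/(2B)$ and $a=a_u$. Then $\hat v_0-\hat v\hat\beta=2B\hat vu+e+\eta$. By (5), (21) and the feasibility of $\hat\beta$,
$$2B|a|_n^2+2Bh_K(a)-Bh_K(a)-\lambda|u|_1\le\langle a,\hat v_0-\hat v\hat\beta\rangle_n\le Bh_K(a)+\lambda|u|_1.$$
The terms in $h_K(a)$ are finite by (5), and they cancel. Therefore
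$$\operatorname{dist}_n^2(\hat v\Delta,2BK)=4B^2|a|_n^2\le2\lambda|\Delta|_1.$$
Since $|\Delta|_1\le2|\beta^*|_1$, we have $F\Delta\in2BK$. This gives the basic inequality
$$\operatorname{dist}_n^2\big((\mu+v)\Delta,\ 4BK\big)\le2\lambda|\Delta|_1. \tag{22}$$

If $|\Delta|_2<\delta_\lambda$, then (13) holds. Otherwise $\Delta\in\mathbb D$. Let $E_1,\dots,E_N$ attain $\rho=\rho_k(K)$. They depend only on the $\gamma_i^*$, and each point of $4BK$ is within $4B\rho$ of one of them. On the event of Lemma S.3, (22), (11) and (10) yield
$$\frac{\sqrt\kappa}4|\Delta|_2\le\min_l\operatorname{dist}_n\big((\mu+v)\Delta,E_l\big)\le\sqrt{8\kappa\delta_\lambda|\Delta|_2}+4B\rho.$$
Thus $|\Delta|_2\le\frac12|\Delta|_2+64\delta_\lambda+16B\rho/\sqrt\kappa$, which proves (13).

Finally, (12) ensures $k\ge1$, so $k\asymp n\kappa/\sigma^2$. By (F3), $K$ can be covered by at most $e^k$ balls of $|\cdot|_n$-radius $Cw(K)/\sqrt{nk}$. Lemma S.1 now gives $\rho_k(K)\precsim\sqrt{n/k}\,t_n^2/\sigma\asymp t_n^2/\sqrt\kappa$. ∎

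### A.2. Proof of Theorem 4.2

We use Chevet's inequality to separate the two error terms, as Dalalyan and Thompson (2019) do for regression with outliers. Keep $B$ and the $F_j$ from A.1, and write $s=s_\lambda$. Define
$$U=\{u:|u|_2\le1,\ |u|_1\le4\sqrt s\},\qquad K'=\{f\in2BK:|f|_n\le4\sigma\},$$
and let $\chi=\sup_{u\in U,\,f\in K'}|\langle vu,f\rangle_n|$.

By Lemma S.1, (F1) and (F4), with probability at least $1-C/p$, all the $F_j$ lie in $K$ and
$$|\eta|_n\le2\sigma,\qquad h_K(\eta)\le\lambda,\qquad|v^T\eta/n|_\infty\le\lambda.$$
Next apply (F1) to the matrix $v$, viewed as a vector, conditionally on the $\gamma_i^*$. Using (F5), $w(U)\precsim\sqrt{s\log p}$ and $w(K')\precsim Bnt_n^2/\sigma$, we get
$$\chi\precsim Bt_n^2+\sigma^2\sqrt{s\log p/n}$$
outside an event of probability $2/p$. By the hypotheses, it follows that $\chi\precsim Bt_n^2+\kappa\delta_\lambda$ and $\chi\le\sigma\sqrt\kappa/2$.

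On these events $(\beta^*,|\beta^*|_1,\eta)$ is feasible in (8). A solution $(\tilde\beta,\tilde b,\tilde r)$ therefore has $|\tilde\beta|_1\le\tilde b\le|\beta^*|_1$. Let $\Delta=\beta^*-\tilde\beta$ and $x=|v\Delta|_n$. Since $\hat v_0-\hat v\tilde\beta=v\Delta+\eta+F_0-F\tilde\beta$, we can write
$$\tilde r-\eta=v\Delta+e,\qquad e\in2BK,\qquad|e|_n\le4\sigma+x.$$
In particular $e/(1+x/(4\sigma))\in K'$. Also $|v^T\tilde r/n|_\infty\le2\lambda+h_K(\tilde r)\le3\lambda$, so $\langle v\Delta,v\Delta+e\rangle_n\le4\lambda|\Delta|_1$.

As before, we may assume $\Delta\in\mathbb D$. Then (11) gives
$$x^2\le16\kappa\delta_\lambda|\Delta|_2+\Big(1+\frac x{4\sigma}\Big)\chi|\Delta|_2.$$
Lemma S.3, with $\mu=0$ and the single subspace $\{0\}$, gives $|\Delta|_2\le4x/\sqrt\kappa$. Hence $x\chi|\Delta|_2/(4\sigma)\le x^2/2$, and
$$\kappa|\Delta|_2^2/32\le x^2/2\le(16\kappa\delta_\lambda+\chi)|\Delta|_2.$$
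This proves (15). ∎

### A.3. Proof of Theorem 4.3

Mixtures over many orthogonal functions give the scalar lower bounds in Hu and Simchi-Levi (2026); see also Gu et al. (2026). We spread one such perturbation over $B^2$ covariates.

Let $\alpha=(Bt^2/100)^{1/2}\le1/10$ and $N=\lceil e^{4n\alpha^2}\rceil$. Let $\gamma_i^*$ be uniform on $[0,1]$. The Rademacher functions $\phi_1,\dots,\phi_N$ are then independent random signs. Put $\mathcal F=\operatorname{conv}\{\pm\alpha\phi_l/B\}$. Since $\log(2N)\le\log4+4n\alpha^2$ and $t^2\ge(\log2)/n$,
$$\frac{w(\mathcal F-\mathcal F)}n\le\frac{2\alpha}B\sqrt{\frac{2\log(2N)}n}\le\frac{4\alpha t+6\alpha^2}B\le\frac{t^2}2.$$
So (9) holds.

Let $u$ have $B^2$ entries equal to $1/B$ and all others zero. Take $X_i=D_iu^T+G_i$, where $G_i\sim\mathcal N(0,I-uu^T)$ is independent of everything else and $D_i,Y_i\in\{\pm1\}$. Then $D_i=X_iu$. Put $\phi_0=0$, and define laws $\mathbb P_0,\dots,\mathbb P_N$ by
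$$\mathbb P_l(D_i=d,\ Y_i=y\mid\gamma_i^*)=\tfrac14\Big[1+\alpha\phi_l(\gamma_i^*)d+\tfrac12(1-\alpha^2)dy\Big].$$

Under $\mathbb P_0$, model (1) holds with $\beta^*=(1-\alpha^2)u/2$, and all nuisance functions vanish. For $l\ge1$, the bracket equals $(1+\alpha\phi_ld)\big(1+y(d-\alpha\phi_l)/2\big)$. So under $\mathbb P_l$, model (1) holds with
$$\beta^*=u/2,\qquad g=-\alpha\phi_l/2,\qquad m_0=0,\qquad m_j=\alpha u_j\phi_l\in\mathcal F.$$
Hoeffding's lemma gives Assumption 4.1 with $\sigma=1$. Also $\Sigma_v\succeq(1-\alpha^2)I$, and the stated bounds on $\beta^*$ are immediate.

The likelihood ratio for one observation is $L_l=1+\alpha\phi_lD/\big(1+\frac12(1-\alpha^2)DY\big)$. Thus $\mathbb E_0L_lL_{l'}=1$ for $l\ne l'$, and $\mathbb E_0L_l^2\le1+4\alpha^2$. The $\chi^2$-divergence of $N^{-1}\sum_{l\ge1}\mathbb P_l^n$ from $\mathbb P_0^n$ is at most $e^{4n\alpha^2}/N\le1$. Their total variation distance is therefore at most $1/2$. The two values of $\beta^*$ are $\alpha^2/2$ apart. Hence, under one of the laws, the error is at least $\alpha^2/4$ with probability at least $1/4$. ∎

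### A.4. Proof of Theorem 5.1

Write $\epsilon=\epsilon(\mathcal F)>0$. For each $x$, the map $t\mapsto\operatorname{dist}(tx,\mathcal F)$ is convex and vanishes at zero. By the variance bound in (F6),
$$\mathbb E\operatorname{dist}^2(\epsilon Z,\mathcal F)\le\tau^2+1\le2\tau^2. \tag{23}$$

*Lower bound.* Let $b\in(0,1/2]$ be a small constant. For $u\in\mathcal U(s,p)$ from (F7), take $\beta^*=b\epsilon u$, $\Sigma_v=I/2$ and $\sigma_\eta=1$. Draw $m$ with i.i.d. $\mathcal N(0,1/2)$ entries, independently of $(v,\eta)$, and put $g=-\Pi_{\mathcal F}(2m\beta^*)\in\mathcal F$. Under the resulting mixture $\mathbb P_u$,
$$X=v+m,\qquad Y=(v-m)\beta^*+\eta+\psi_{\mathcal F}(2m\beta^*).$$
Let $\mathbb Q$ be the law obtained by deleting the last term. The matrices $v+m$ and $v-m$ are independent and have i.i.d. standard normal entries. So $\mathbb Q$ does not depend on $u$.

Conditioning on $(m,v)$ and using (23),
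$$\operatorname{KL}(\mathbb P_u\|\mathbb Q)\le\tfrac12\mathbb E\operatorname{dist}^2(\sqrt2\,b\epsilon Z,\mathcal F)\le2b^2\tau^2.$$
For small $b$, (F7) gives $\mathcal R_{\rm II}(\mathcal F)\ge c\epsilon$.

*Upper bound, Step 1: a seminorm.* Let $\|\cdot\|$ be the seminorm with unit ball $\{x:\operatorname{dist}(x,\mathcal F)\le\tau\}$, and put $\ell=\mathbb E\|Z\|$. We have $\|x\|\le|x|_2/\tau$ and $\|x\|\le1+\operatorname{dist}(x,\mathcal F)/\tau$. The latter gives $\ell\le2/\epsilon$.

If $\epsilon\le1/4$, equality holds in the constraint of (16). Convexity then gives $\mathbb E\operatorname{dist}(2\epsilon Z,\mathcal F)\ge2\tau$. By (F6), $\mathbb P(\|2\epsilon Z\|\le1)\le e^{-\tau^2/(8\epsilon^2)}\le1/2$. Consequently,
$$\ell\ge\frac1{4\epsilon}\ \text{ if }\epsilon\le\frac14,\qquad\text{and in all cases }\ \epsilon\asymp1\wedge\ell^{-1}. \tag{24}$$
The zero estimator has risk at most 1. In Steps 2 and 3 we may therefore assume that $\epsilon$ is below a small constant.

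*Step 2: the design.* We claim that, for any $m$, with probability at least $1-C\epsilon$,
$$|\Delta|_2\le17\epsilon\,\|X\Delta\|\qquad\text{whenever }|\Delta|_0\le2s. \tag{25}$$
We adapt the net argument in Milman's proof of Dvoretzky's theorem. Let $\mathsf N(\Delta)=\mathbb E\|X\Delta\|$. By the symmetry of $v$ and the triangle inequality,
$$\mathsf N(\Delta)=\tfrac12\mathbb E\big(\|m\Delta+v\Delta\|+\|m\Delta-v\Delta\|\big)\ge\mathbb E\|v\Delta\|=\ell\,|\Sigma_v^{1/2}\Delta|_2.$$
Thus $\mathsf N$ is a norm. The variable $\|X\Delta\|$ is a function of a standard normal vector, with Lipschitz constant at most $|\Sigma_v^{1/2}\Delta|_2/\tau\le\mathsf N(\Delta)/(\ell\tau)$. If $\mathsf N(\Delta)=1$, it therefore lies in $[3/4,5/4]$ with probability at least $1-2e^{-\ell^2\tau^2/32}$.

For each support $S$ of size $2s\wedge p$, take a $1/4$-net, in the norm $\mathsf N$, of the $\mathsf N$-unit sphere of $\mathbb R^S$. Each net needs at most $9^{2s}$ points, whatever $m$ is. There are at most $e^{C\tau^2}$ points in all. By (24), the probability of failure at some point is at most
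$$2\exp\{C\tau^2-\tau^2/(512\epsilon^2)\}\precsim\epsilon.$$
If there is no failure, the supremum of $\|X\Delta\|$ on each sphere is at most $(5/4)/(3/4)=5/3$. The infimum is then at least $3/4-5/12=1/3$. So $\|X\Delta\|\ge\mathsf N(\Delta)/3\ge|\Delta|_2/(12\sqrt2\,\epsilon)$, which proves (25).

*Step 3: the estimator.* We use a polyhedral estimate in the sense of Juditsky and Nemirovski (2020). Whether (25) holds is determined by $X$. If it fails, output zero.

Otherwise, for each $S$, take a $1/2$-net of the Euclidean unit sphere of $\mathbb R^S$, with at most $5^{2s}$ points. For $u$ in this net, the functional $X\Delta\mapsto u^T\Delta$, $\Delta\in\mathbb R^S$, is well defined and bounded by $17\epsilon\|\cdot\|$. The Hahn–Banach theorem gives a vector $a=a_{S,u}$, depending on the data only through $X$, such that
$$a^TX\Delta=u^T\Delta\ \ (\Delta\in\mathbb R^S),\qquad\sup_{f\in\mathcal F}|a^Tf|\le17\epsilon,\qquad|a|_2\le17\epsilon/\tau.$$
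Let $\check\beta$ minimize $\max_a|a^T(Y-X\beta)|$ over $\Theta$. Since $\check\beta-\beta^*$ is supported in some $S$,
$$|\check\beta-\beta^*|_2\le2\max_a|a^TX(\check\beta-\beta^*)|\le4\max_a|a^T(g+\eta)|.$$
There are at most $e^{C\tau^2}$ vectors $a$, so the right side has conditional mean at most $C\epsilon$ given $X$. The event where (25) fails adds at most $C\epsilon$ to the risk.

*Kernel classes.* In the eigenbasis, the unit ball of $\|\cdot\|$ has Euclidean support function $(\sum_in\tilde\mu_ia_i^2)^{1/2}+\tau|a|_2$. It is thus within a factor $\sqrt2$ of the ellipsoid with squared semi-axes $n\tilde\mu_i+\tau^2$. The mean and the root mean square of the Euclidean norm of a centered Gaussian vector are comparable. Hence $\ell^2\asymp\sum_i(n\tilde\mu_i+\tau^2)^{-1}$, and (17) follows from (24). ∎

### A.5. Proof of Theorem 5.2

*The upper bound $\epsilon_s$.* Here $g=m_0-m\beta^*\in2\sqrt s\,\mathcal F$. Definition (16) gives $\epsilon(2\sqrt s\,\mathcal F)\le2\epsilon_s$. Now apply Theorem 5.1.

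*The upper bound $\nu_s$.* We use an optimized quadratic form, in the tradition of Donoho and Nussbaum (1990) and of difference-based estimation [Wang, Brown and Cai (2011)]. We may assume $\nu=\nu_s<1$.

Let $\mathcal C$ be the closure of $\{Q-P:Q\in\mathcal Q,\ P\succeq0\}$. The infimum in (18) is the Frobenius distance from $\nu I$ to $\mathcal C$, and it equals $\tau$. Let $A=\nu I-\Pi_{\mathcal C}(\nu I)$. A minimizing sequence in a convex set converges to the projection. So $A$ is a limit of matrices $(\nu I-Q)_+$ with $Q\in\mathcal Q$, and $0\preceq A\preceq I$. The projection identity (5), which does not use symmetry, gives
$$\|A\|_F=\tau,\qquad\nu\operatorname{tr}A=\tau^2+h,\qquad h:=\sup_{Q\in\mathcal C}\operatorname{tr}(AQ)\ge s\sup_{f\in\mathcal F}f^TAf.$$

Write $(Y,X)=M+W$ with $M=(m_0,m)$. The rows of $W$ are i.i.d. $\mathcal N(0,\Gamma)$, with $\Gamma\preceq5I$. Put $\hat\Gamma=(Y,X)^TA(Y,X)/\operatorname{tr}A$.

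Let $z\in\mathbb R^{p+1}$ be a unit vector with at most $3s+1$ nonzero entries. Then $Mz\in2\sqrt s\,\mathcal F$, so $(Mz)^TAMz\le4h$. The cross term $(Mz)^TAWz$ is centered normal with variance at most $20h$. Applying the last part of (F6) to $(Wz)^TAWz$, we get, with probability at least $1-4e^{-x}$,
$$\operatorname{tr}A\cdot|z^T(\hat\Gamma-\Gamma)z|\precsim h+\sqrt{hx}+\tau\sqrt x+x\precsim h+\tau^2+x.$$
Let $\omega$ be the largest operator norm of a principal submatrix of $\hat\Gamma-\Gamma$ of order at most $3s+1$. Take a union bound over $1/4$-nets of the corresponding spheres, with at most $e^{C\tau^2}$ points in all. Integrating the tail gives $\mathbb E\omega\precsim(h+\tau^2)/\operatorname{tr}A=\nu$.

Let $\check\beta$ minimize over $\Theta$ the maximum of $|(0,u^T)\hat\Gamma(1,-\beta^T)^T|$ over $2s$-sparse unit vectors $u$. Replacing $\hat\Gamma$ by $\Gamma$ changes this quantity by at most $\sqrt2\,\omega$, and turns it into $|u^T\Sigma_v(\beta^*-\beta)|$. Taking $u$ proportional to $\beta^*-\check\beta$ gives $\frac12|\check\beta-\beta^*|_2\le2\sqrt2\,\omega$, as required.

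*A reduction for the lower bounds.* As in Wang et al. (2008), a random mean imitates part of the noise. We claim that there is a universal $c_*>0$ with the following property. Let $\nu\le1/2$, and let $f$ be a random element of $\frac12\sqrt s\,\mathcal F$, independent of $Z$. Then
$$\operatorname{KL}\big(f+\sqrt{1-\nu}\,Z\ \big\|\ Z\big)\le c_*\tau^2\quad\Longrightarrow\quad\mathcal R_{\rm I}(\mathcal F)\ge c\nu, \tag{26}$$
where the divergence is between the laws of the two vectors.

Put $s'=\lfloor s/2\rfloor$. Let $u^0$ have its first $s'$ entries equal to $1/\sqrt{s'}$ and the others zero. Let $u=(u^0+u')/\sqrt2$, where $u'$ ranges over $\mathcal U(s',p-s')$, placed on the remaining coordinates. The logarithm of the number of such $u$ is at least $c\tau^2$, and $|u|_\infty\le2/\sqrt s$. Define $\mathbb P_u$ by
$$Y\sim\mathcal N(0,I_n),\qquad X=\tfrac12Y(u^0)^T+\Xi+fu^T,$$
where $\Xi$ has i.i.d. $\mathcal N(0,I-\nu uu^T)$ rows and $Y,\Xi,f$ are independent.

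Given $f$, we have $m_0=0$, $m_j=u_jf\in\mathcal F$ and $\Sigma_v=I-\nu uu^T+u^0(u^0)^T/4$. With $r=\nu/(1-\nu)\le1$, the Sherman–Morrison formula gives
$$\beta^*=\tfrac12\Sigma_v^{-1}u^0=\frac{u^0/2+ru/\sqrt8}{5/4+r/8}.$$
These vectors lie in $\Theta$ and are $c\nu$-separated. The Gaussian residual $\eta=v_0-v\beta^*$ is independent of $v$ and has variance at most 1. So Assumption 5.1 holds.

Let $\mathbb Q$ be the law with $\nu=0$ and $f=0$. Under both $\mathbb P_u$ and $\mathbb Q$, the matrix $X-\frac12Y(u^0)^T$ is independent of $Y$. Its part orthogonal to $u$ is standard normal and independent of its product with $u$. That product is distributed as $f+\sqrt{1-\nu}\,Z$ under $\mathbb P_u$ and as $Z$ under $\mathbb Q$. Hence $\operatorname{KL}(\mathbb P_u\|\mathbb Q)$ is the divergence in (26), and (F7) proves the claim.

*The lower bound $\epsilon_s^2$.* For a small constant $b\le1/2$, take $\nu=b^2\epsilon_s^2$ and $f=b\,\Pi_{\sqrt s\mathcal F}(\epsilon_sZ')$, with $Z'$ an independent copy of $Z$. The vector $\sqrt\nu Z'+\sqrt{1-\nu}Z$ is standard normal. Conditioning on $Z'$ and using (23), the divergence in (26) is at most
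$$\frac{b^2\,\mathbb E\operatorname{dist}^2(\epsilon_sZ',\sqrt s\,\mathcal F)}{2(1-\nu)}\le2b^2\tau^2.$$
Thus (26) applies.

*The lower bound $\nu_s/T_2^2$.* Choose $Q=s\sum_l\pi_lf_lf_l^T\in\mathcal Q$ such that $R=(\nu_sI-Q)_+$ has $\|R\|_F\le2\tau$. Then $Q'=\nu_sI-R$ satisfies $0\preceq Q'\preceq Q$. For a small constant $b\le1/8$, put $\zeta=b/T_2^2$ and $\nu=\zeta\nu_s$, and draw $f'\sim\mathcal N(0,\zeta Q')$.

The vector $f'+\sqrt{1-\nu}Z$ has law $\mathbb P=\mathcal N(0,I-\zeta R)$. Since $-x-\log(1-x)\le x^2$ on $[0,1/2]$, its divergence from $\mathbb G=\mathcal N(0,I)$ is at most $2b^2\tau^2$. Adding an independent $\mathcal N(0,\zeta(Q-Q'))$ vector to $f'$ and applying Jensen's inequality,
$$\mathbb E\|f'\|_{\mathcal F}^2\le\zeta s\,\mathbb E\Big\|\sum_l\sqrt{\pi_l}\,Z_lf_l\Big\|_{\mathcal F}^2\le bs.$$
So the event $f'\notin\frac12\sqrt s\,\mathcal F$ has probability $\pi\le4b$. Let $f$ be $f'$ conditioned on the complementary event.

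Then $\mathbb P=(1-\pi)\mathbb P_1+\pi\mathbb P_2$, where $\mathbb P_1$ is the law of $f+\sqrt{1-\nu}Z$. The mutual information between a mixture and its label is at most the entropy of the label. With $\mathsf H$ the binary entropy, this gives
$$(1-\pi)\operatorname{KL}(\mathbb P_1\|\mathbb G)\le\operatorname{KL}(\mathbb P\|\mathbb G)+\mathsf H(\pi)\le2b^2\tau^2+\mathsf H(4b).$$
Since $\tau\ge1$, (26) applies for small $b$. This completes the proof of (19), and (a) follows.

*Part (b).* Here $T_2=1$, so $\mathcal R_{\rm I}(\mathcal F)\asymp\nu_s$. Put $d^2=\tilde\mu_{\lfloor n/2\rfloor+1}$. Let $P$ project onto the last $N=\lceil n/2\rceil$ eigenvectors. For $Q\in\mathcal Q$,
$$\sqrt N\,\|(\nu I-Q)_+\|_F\ge\operatorname{tr}\big(P(\nu I-Q)\big)\ge\nu N-snd^2.$$
This gives the inequality in (20).

Finally, $\Omega(t_n;\mathcal F)$ contains a ball of $|\cdot|_n$-radius $t_n\wedge d$ in a subspace of dimension greater than $n/2$. So (9) implies $t_n\wedge d\le Ct_n^2$. For $t_n$ below a small constant, this forces $d\le Ct_n^2$. ∎

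## Appendix S: Technical lemmas

We use the following standard facts. For (F1)–(F6), see Vershynin (2018) and Boucheron, Lugosi and Massart (2013). All sets in (F1)–(F5) are bounded and contain zero.

**(F1)** (Talagrand's comparison.) If $\mathbb Ee^{a^T\xi}\le e^{\sigma^2|a|_2^2/2}$ for all $a$, then, with probability at least $1-2e^{-x}$,
$$\sup_{a\in T}|a^T\xi|\le C\sigma\big(w(T)+\sqrt x\operatorname{rad}(T)\big).$$

**(F2)** (Majorizing measures.) We have $w(T)\asymp\inf\sup_{a\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(a,T_l)$. The infimum is over subsets $T_l\subset T$ with $|T_0|=1$ and $|T_l|\le2^{2^l}$.

**(F3)** (Sudakov.) For $k\ge1$, $T$ can be covered by at most $e^k$ Euclidean balls of radius $Cw(T)/\sqrt k$.

**(F4)** (Bernstein.) Let $(\xi_i,\xi_i')$ be i.i.d. pairs whose components are sub-Gaussian with parameter $\sigma$. For $0<y\le1$,
$$\mathbb P\big(|\langle\xi,\xi'\rangle_n-\mathbb E\xi_1\xi_1'|>y\sigma^2\big)\le2e^{-cny^2}.$$
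In particular, under Assumption 4.1 and (12), $|\eta|_n$ and all the $|v_j|_n$ are at most $2\sigma$ with probability at least $1-C/p$.

**(F5)** (Chevet.) We have $w(\{fu^T:f\in T,\ u\in U\})\le w(T)\operatorname{rad}(U)+w(U)\operatorname{rad}(T)$.

**(F6)** (Gaussian concentration.) If $\varphi$ is $L$-Lipschitz, then $\operatorname{Var}\varphi(Z)\le L^2$ and $\mathbb P(\varphi(Z)-\mathbb E\varphi(Z)\ge x)\le e^{-x^2/(2L^2)}$. If $0\preceq A\preceq I$, then $|Z^TAZ-\operatorname{tr}A|\le2\|A\|_F\sqrt x+2x$ with probability at least $1-2e^{-x}$.

**(F7)** (Packing and Fano's inequality.) For $1\le s\le p$ and $p\ge2$, there is a $c$-separated set $\mathcal U=\mathcal U(s,p)$ with $|\mathcal U|\ge4$ and $\log|\mathcal U|\ge cs\log(ep/s)$. Its elements have exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. This follows from Massart (2007, Lemmas 4.7 and 4.10), applied to the signs if $s>p/4$ and to the supports otherwise. When $s\log(ep/s)$ is bounded, any four such vectors suffice.

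Suppose each $\mathbb P_u$, $u\in\mathcal U$, is a mixture of laws in the model with a common coefficient $\beta(u)$, and the $\beta(u)$ are $\delta$-separated. If $\operatorname{KL}(\mathbb P_u\|\mathbb Q)\le\frac14\log|\mathcal U|$ for all $u$ and one law $\mathbb Q$, then the minimax risk is at least $\delta/8$.

**LEMMA S.1.** *In Setting I, under Assumptions 4.1–4.3, $w(K)\le Cnt_n^2/\sigma$. With probability at least $1-C/p$, we have $m_j-\hat m_j\in K$ and $|\hat v_j|_n\le2\sigma$ for $j=0,\dots,p$.*

PROOF. Write $\Omega_j=\Omega(t_n;\mathcal F_j)$. By star-shapedness, $\Omega(c_1t_n;\mathcal F_j)\subset c_1\Omega_j$. The function $\sup_{f\in\Omega_j}f^TZ$ is $\sqrt n\,t_n$-Lipschitz in $Z$. By (F6) and (9), the expected maximum over $j$ is at most
$$nt_n^2/(2\sigma)+Ct_n\sqrt{n\log p}\precsim nt_n^2/\sigma.$$
This proves the first claim.

Apply (F1) with $x=2\log p$, conditionally on the $\gamma_i^*$. With probability at least $1-C/p$, we have $\sup_{f\in\Omega_j}|\langle v_j,f\rangle_n|\le C't_n^2$ for all $j$. The least squares error $f=\hat m_j-m_j$ satisfies $|f|_n^2\le2\langle v_j,f\rangle_n$. If $|f|_n>t_n$, then $t_nf/|f|_n\in\Omega_j$, and so $|f|_n\le2C't_n$. It suffices to take $c_1\ge2C'\vee1$. Finally, $|\hat v_j|_n\le|v_j|_n$ because $m_j\in\mathcal F_j$, and (F4) applies. ∎

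**LEMMA S.2.** *Let $K$ be symmetric convex, and let $H\in\mathbb R^{n\times p}$ have columns of $|\cdot|_n$-norm at most $3\sigma$. The set $T=\{\psi_K(Hu)/|u|_1:u\ne0\}\cup\{0\}$ satisfies $\operatorname{rad}(T)\le3\sigma\sqrt n$ and $w(T)\le C\sigma\sqrt{n\log p}$.*

PROOF. Put $r=3\sigma\sqrt n$ and $U=\{Hu:|u|_1\le1\}$. Then $w(U)\le r\sqrt{2\log(2p)}$. By homogeneity,
$$T\subset T'=\{\psi_{bK}(x):x\in U,\ b>0\}.$$
Also $\operatorname{rad}(T')\le r$, since $0\in K$.

Fix $x\in U$. For $b\le b'$ we have $\Pi_{bK}x\in b'K$. The projection inequality for $b'K$ gives
$$|\psi_{bK}(x)-\psi_{b'K}(x)|_2^2\le|\psi_{bK}(x)|_2^2-|\psi_{b'K}(x)|_2^2.$$
Split $[0,r^2]$ into $N$ equal intervals. For each interval visited by $|\psi_{bK}(x)|_2^2$ as $b$ varies, choose one corresponding point $\psi_{bK}(x)$. These at most $N$ points form an $r/\sqrt N$-net of the whole path.

Choose sets $U_l\subset U$ that nearly attain the infimum in (F2). Let $T_0=\{0\}$. Let $T_{l+1}$ be the union, over $x\in U_l$, of the nets just constructed with $N=2^{2^l}$. Then $|T_{l+1}|\le2^{2^{l+1}}$. Since $\psi_{bK}$ is 1-Lipschitz,
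$$\operatorname{dist}(\psi_{bK}(x),T_{l+1})\le\operatorname{dist}(x,U_l)+r\,2^{-2^{l-1}}\qquad(x\in U,\ b>0).$$
Summing and applying (F2) again gives $w(T')\precsim w(U)+r$. ∎

The last lemma is a restricted eigenvalue bound that survives the removal of any one of exponentially many subspaces. Its discretization is Maurey's empirical method; see Rudelson and Zhou (2013) for its use with ordinary restricted eigenvalues.

**LEMMA S.3.** *Let Assumptions 4.1 and 4.3 hold, and let $k=\lfloor c_2n\kappa/\sigma^2\rfloor$. Let the matrix $\mu\in\mathbb R^{n\times p}$ and the subspaces $E_1,\dots,E_N$ depend only on the $\gamma_i^*$. Suppose $\max_j|\mu_j|_n\le\sigma$, $N\le e^k$ and $\dim E_l\le k$. With probability at least $1-C/p$,*
$$\min_l\operatorname{dist}_n\big((\mu+v)\Delta,E_l\big)\ge\tfrac14\sqrt\kappa\,|\Delta|_2\qquad\text{for all }\Delta\in\mathbb D.$$

PROOF. Put $\theta=\kappa/\sigma^2\le1$, $s=s_\lambda$ and $H=\mu+v$. By (F4), outside an event of probability $C/p$, all columns of $H$ have $|\cdot|_n$-norm at most $3\sigma$.

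Let $J=\lceil10240\,s/\theta\rceil$. Let $\mathcal M$ consist of all averages of $J$ vectors from $\{0,\pm4\sqrt s\,e_1,\dots,\pm4\sqrt s\,e_p\}$, where the $e_j$ are the coordinate vectors. Then $|\mathcal M|\le(2p+1)^J$.

For $\Delta\in\mathbb D$, put $u=\Delta/|\Delta|_2$. By (11), $u$ is the mean of a distribution on these $2p+1$ vectors. Averaging $J$ independent draws and computing variances shows that some $u'\in\mathcal M$ satisfies
$$|H(u-u')|_n^2+\sigma^2|u-u'|_2^2\le160\,s\sigma^2/J\le\kappa/64.$$
Since $\Sigma_v\preceq\sigma^2I$ and $u^T\Sigma_vu\ge\kappa$, this $u'$ lies in the nonrandom set
$$\mathcal M'=\{u'\in\mathcal M:\ |u'|_2\le2,\ u'^T\Sigma_vu'\ge3\kappa/4\}.$$

Fix $u'\in\mathcal M'$. By (F4), $|vu'|_n^2\ge\kappa/2$ except with probability $2e^{-cn\theta^2}$. Let $P_l$ project onto $E_l+\operatorname{span}(\mu u')$, which has dimension at most $k+1\le2c_2\theta n$. Apply (F1) to the unit ball of this space, conditionally on the $\gamma_i^*$, with $x=2c_2\theta n$. Except with probability $2e^{-2c_2\theta n}$,
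$$|P_lvu'|_n^2\le Cc_2\theta\sigma^2\le\kappa/4.$$
By a union bound, both inequalities hold for all $u'$ and $l$, except with probability
$$2(2p+1)^J\big(e^{-cn\theta^2}+e^{-c_2\theta n}\big).$$
This is at most $C/p$, since (12) gives $J\log(2p+1)\le Cc_3\theta^2n$.

On the remaining event, $\operatorname{dist}_n(Hu',E_l)\ge|(I-P_l)vu'|_n\ge\sqrt\kappa/2$. Therefore $\operatorname{dist}_n(Hu,E_l)\ge\sqrt\kappa/2-\sqrt\kappa/8\ge\sqrt\kappa/4$. ∎
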